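# On the size of branch-and-bound trees with domination for mixed integer knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukasawa and Goycoolea separate knapsack cuts by means of an LP-based branch-and-bound algorithm for the Mixed Integer Knapsack Problem, and prove that domination between pairs of variables makes its tree finite. We show how large this tree can be, and what is gained when domination involves up to $s$ variables. Assume that the $n$ integer variables have integer coefficients of absolute value at most $\Delta$, that LP ties are broken lexicographically, and that the bounds of continuous variables are left unchanged. With pairs, the tree of a preprocessed instance then has $O(\Delta^3(n+1)^{\Delta+4})$ nodes, regardless of all other data, and the exponent of $n$ is optimal up to an additive constant. For fixed $s\ge2$, the worst-case exponent of $n$ is $\Theta(\Delta^{1/\lfloor s/2\rfloor})$. For $s=6\lceil\log_2\Delta\rceil$, the tree is quasi-polynomial in $n$ and $\Delta$, and it has $O(n^3\Delta^3)$ nodes if no integer variable has an upper bound. No such polynomial bound holds for $s=o(\log\Delta)$. Our counting argument also gives the bound $n^{O(m\log(2m\Delta))}$ for the Fischetti–Toth test, with lexicographic ties, on mixed 0-1 programs with $m$ rows under every variable branching rule. With unbounded variables, finiteness can fail for two rows.

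## 1 Introduction

Let $N$ be a finite ordered index set, and let $I\subseteq N$ have $n\geq 1$ elements. Given rational data, with $l$ finite and with $u_i=+\infty$ allowed, the Mixed Integer Knapsack Problem (MIKP) is

$$\max\{cx : ax\le b,\ l\le x\le u,\ x_i\in\mathbb Z\ \ \forall i\in I\}. \tag{1}$$

We scale the row so that $a_i\in\mathbb Z$ for $i\in I$, and let $\Delta\ge2$ be an integer with $|a_i|\le\Delta$ for $i\in I$.

Problem (1) is the oracle in the exact separation algorithm of Fukasawa and Goycoolea [13]. They solve it by branching on the fractional variable of the LP relaxation, a process which need not stop when variables are unbounded. Their main theorem [13, Theorem 13] says that it does stop if one uses *domination tuples*, that is, improving exchanges between two integer variables. The proof excludes an infinite path by contradiction and gives no estimate of the tree. They also suggest that the more general dominance procedure of Fischetti and Toth [11] should be finite for similar reasons.

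This leaves three questions. How large can the tree be? How much smaller does it become if an exchange may involve $s>2$ variables? Does finiteness extend beyond one row?

Earlier work treats these matters in other settings. Jeroslow [15] showed that branch-and-bound without dominance is exponential even for $\Delta=2$. Chvátal [5] proved exponential lower bounds in the presence of dominance, using large coefficients. Further bounds for knapsack trees are given by Krishnamoorthy and Pataki [17] and by Kolpakov and Posypkin [16]. Dey, Dubey and Molinaro [7] obtain polynomial trees for random 0-1 programs with a fixed number of rows. Fischetti and Salvagnin [10] prune with improving moves on many variables, and Lee and Zhong [19] experiment with dominance constraints of limited length.

When variables are fixed in one prescribed order, dominance turns the search into dynamic programming, as in the recent solver of da Silva, de Queiroz and Schouery [6]. Dynamic programming solves integer knapsack problems in time polynomial in $n$ and $\Delta$ [9], and we do not improve such running times. Its analysis compares nodes that fix the same variables, however, and so it does not apply when the LP chooses where to branch. We know of no earlier bound for the algorithm of [13] in terms of $n$ and $\Delta$ alone.

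Our main result, Theorem 7, gives such bounds for every $s$. They are listed in Table 1. They hold for every node selection rule, and they do not depend on $b,c,l,u$ or on the coefficients of the continuous variables. As in [13, Theorem 13], the instance is preprocessed and only bounds of integer variables are changed. We add one convention: the LP breaks ties in the same lexicographic order as domination. This matters only if two ratios $c_i/a_i$ coincide, and without it no bound in terms of $n$ and $\Delta$ exists.

| Source | $s$ | Integer variables | Upper bound | Lower bound |
|---|---|---|---|---|
| [13] | $2$ | any | finite | none |
| This paper | $2$ | any | $11\Delta^3(n+1)^{\Delta+4}$ | $\Omega(n^{\Delta-1})$ |
| This paper | $2h$ or $2h+1$ | any | $11(n\Delta)^{1.5h\Delta^{1/h}+3}$ | $\Omega(n^{\Delta^{1/h}/8-1})$ |
| This paper | $6L$ | any | $800n^5\Delta^7(n+1)^{3L}$ | $n^{\Omega(L)}$ |
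| This paper | $6L$ | no upper bounds | $23n^3\Delta^3$ | superpolynomial if instead $s=o(L)$ |

Table 1: Number of nodes for MIKP, with $L=\lceil\log_2\Delta\rceil$. The lower bounds concern algorithms that discard feasible solutions only by LP bounds and by exchanges on at most $s$ variables. The first three are for large fixed $\Delta$ and growing $n$.

We read the Fischetti–Toth test as domination by exchanges of any length. In this sense it is finite for one row, but not always for two (Proposition 12). On mixed 0-1 programs with a fixed number of rows, its trees are quasi-polynomial in $n$ and $\Delta$ under every variable branching rule (Theorem 3).

Section 2 defines the trees that we study. Section 3 counts their nodes by a shattering argument. Section 4 applies this count to MIKP, Section 5 proves the lower bounds, and Section 6 contains final remarks.

## 2 Domination and branch-and-bound trees

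We give the definitions for a rational problem with $m$ rows,

$$\max\{cx : Ax\le b,\ l\le x\le u,\ x_i\in\mathbb Z\ \ \forall i\in I\}. \tag{2}$$

We assume that it is feasible, that its optimal value is finite, and that $l$ is finite. For $i\in I$, the column $A_i$ is integral with $\|A_i\|_\infty\le\Delta$, and $l_i\in\mathbb Z$, $u_i\in\mathbb Z\cup\{+\infty\}$. Vectors indexed by $I$ are extended by zeros to $N$. We write $e_i$ for a unit vector, $\delta^+$ and $\delta^-$ for the positive and negative parts of $\delta$, and $|\delta|=\delta^++\delta^-$. The *length* of a vector is its number of nonzero entries.

### 2.1 Tuples of arbitrary length

Write $x\succ y$ if $cx>cy$, or if $cx=cy$ and $x$ is lexicographically smaller than $y$. This total order is invariant under translation and positive scaling.

A *tuple* is a vector $\delta\in\mathbb Z^I$ with $A\delta\ge0$ and $\delta\prec0$. It is *balanced* if $A\delta=0$. If $\delta\in\mathbb Z^I$ is nonzero and $A\delta=0$, then exactly one of $\delta$ and $-\delta$ is a tuple. For one row, the tuples of length two are the integer cost-domination and lexicographic-domination tuples of [13].

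A point $x$ *violates* $\delta$ if $l\le x-\delta\le u$. If such an $x$ is feasible, then $x-\delta$ is feasible and $x-\delta\succ x$. Discarding violating points therefore preserves the $\succ$-best solution.

A *box* is a set $B=[l^B,u^B]\subseteq[l,u]$ whose bounds are integral or infinite on $I$, and equal to the original bounds outside $I$. For a nonempty box and $i\in I$, put

$$p_i^B=l_i^B-l_i,\qquad q_i^B=u_i-u_i^B.$$

The distance to an infinite original bound is taken to be $+\infty$. We say that $\delta$ *dominates* $B$ if every point of $B$ violates it, that is, if

$$\delta^+\le p^B\quad\text{and}\quad\delta^-\le q^B. \tag{3}$$

For 0-1 variables, (3) says that the fixed variables have a better assignment which uses no more of any row. This is the test of [11], with ties resolved lexicographically (see also [10]).

### 2.2 Trees

We identify each node of a branch-and-bound tree with its box. An *inner* node $B$ has a branching variable $j\in I$ and an integer *threshold* $t$ with $l_j^B\le t<u_j^B$. Its two children are boxes

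$$B^-\subseteq B\cap\{x_j\le t\},\qquad B^+\subseteq B\cap\{x_j\ge t+1\},$$

possibly empty. The inclusions may be strict, so any further tightening of integer bounds is allowed.

For $s\ge2$, a tree is *$s$-pruned* if no inner node is dominated by a balanced tuple of length at most $s$. The bound changes of [13, Theorem 6] empty every box that is dominated by a tuple of length two. Preprocessed knapsack instances have no tuples of length one. Hence imposing these bound changes at each node, until none applies, produces a $2$-pruned tree.

An inner node is a *fork* if both of its children are inner, and a *tip* if neither is. In a finite tree, every inner node lies on a path from the root to a tip. If each path has at most $H$ inner nodes, then

$$\#\text{nodes}\le 2H\cdot\#\text{tips}+1. \tag{4}$$

From now on we disregard the tree with a single node.

## 3 Counting the nodes of a pruned tree

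### 3.1 Shattered vectors

We replace the tips by an equal number of vectors, none of which leaves room for a short integer relation among the columns. The induction follows Pajor's proof of the Sauer–Shelah lemma [20] and the compression arguments of Alon [2] and Frankl [12]. Shattered sets of partial 0-1 assignments are counted in a similar way in [3].

**Proposition 1** *For every finite $s$-pruned tree there is a set $W\subseteq\mathbb Z_+^I$, with as many elements as there are tips, such that each $w\in W$ has the following properties.*

*(a) For every integer vector $0\le z\le w$, some tip $C$ satisfies $p^C\ge z$ and $q^C\ge w-z$.*

*(b) No nonzero $\delta\in\mathbb Z^I$ of length at most $s$ satisfies $A\delta=0$ and $|\delta|\le w$.*

*(c) If $w_j>0$, there is a fork $B$ on $x_j$ such that the forks on $x_j$ in the subtree rooted at $B$ use at least $w_j$ distinct thresholds.*

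**Proof:** Call $w\in\mathbb Z_+^I$ *shattered at* an inner node $B$ if, for every integer vector $0\le z\le w$, the subtree rooted at $B$ has a tip $C$ with

$$C+[-z,\,w-z]\subseteq B.$$

Such a vector satisfies $w\le u^B-l^B$. Every smaller nonnegative integer vector is also shattered at $B$, and $w$ is shattered at every ancestor of $B$.

Working upwards, we construct for each inner node $B$ a downward closed set $W(B)\subseteq\mathbb Z_+^I$. Its elements will be shattered at $B$, and their number will be the number of tips in the subtree of $B$. At a tip, take $W(B)=\{0\}$. If $B$ has exactly one inner child, take the set of that child.

Now let $B$ be a fork on $x_j$ with threshold $t$. Write vectors as $(v,k)$, where $k$ is coordinate $j$. Let $\alpha(v)$ and $\beta(v)$ count the vectors of the form $(v,k)$ in $W(B^-)$ and $W(B^+)$, respectively. Define

$$W(B)=\{(v,k):0\le k<\alpha(v)+\beta(v)\}.$$

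This set has the required size. It is downward closed because $\alpha$ and $\beta$ are nonincreasing.

Fix $v$ with $\alpha+\beta>0$, where $\alpha=\alpha(v)$ and $\beta=\beta(v)$. It suffices to show that $w=(v,\alpha+\beta-1)$ is shattered at $B$. If $\alpha=0$ or $\beta=0$, then $w$ is already shattered at a child. Otherwise $w^-=(v,\alpha-1)$ is shattered at $B^-$ and $w^+=(v,\beta-1)$ is shattered at $B^+$. Comparing them with the widths of the children gives

$$l_j^B\le t+1-\alpha,\qquad u_j^B\ge t+\beta. \tag{5}$$

Let $0\le z\le w$ be integral. There are two cases.

- If $z_j<\alpha$, then $z\le w^-$, so some tip $C$ has $C+[-z,w^--z]\subseteq B^-$. The set $C+[-z,w-z]$ extends this one upwards by $\beta$ in coordinate $j$. It lies in $B$ by (5).
- If $z_j\ge\alpha$, then $z'=z-\alpha e_j$ satisfies $0\le z'\le w^+$, so some tip $C$ has $C+[-z',w^+-z']\subseteq B^+$. Since $w^+-z'=w-z$, the set $C+[-z,w-z]$ extends this one downwards by $\alpha$ in coordinate $j$. It too lies in $B$ by (5).

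This completes the construction. Let $W$ be the set at the root. The root is contained in $[l,u]$, so (a) holds.

If (b) failed, we could choose the sign of $\delta$ to make it a tuple. Property (a) with $z=\delta^+$ would give a tip with $p^C\ge\delta^+$ and $q^C\ge w-\delta^+\ge\delta^-$. This tip would be a dominated inner node, which is impossible.

For (c), let $\mu(B)=\max\{w_j:w\in W(B)\}$, and let $\theta(B)$ count the distinct thresholds of forks on $x_j$ in the subtree of $B$. At a fork on $x_j$ with threshold $t$, the thresholds for $x_j$ in the subtree of $B^-$ are smaller than $t$, and those in the subtree of $B^+$ are larger. Hence

$$\mu(B)\le\mu(B^-)+\mu(B^+)+1,\qquad\theta(B)=\theta(B^-)+\theta(B^+)+1.$$

At any other inner node, $\mu$ is the maximum of its values at the inner children, or zero at a tip. Induction gives $\mu\le\theta$. It also shows that a positive value of $\mu$ at the root equals $\mu(B)$ for some fork $B$ on $x_j$. ■

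### 3.2 Sets without short relations

Let $d$ be the largest size of a set $T\subseteq I$ that supports no nonzero $\{0,\pm1\}$-vector $\delta$ of length at most $s$ with $A\delta=0$. By Proposition 1(b), every $w\in W$ has length at most $d$. We estimate $d$ by the usual pigeonhole argument (compare [8]).

**Proposition 2** *For every integer $h$ with $1\le h\le s/2$, we have $d\le h(2h\Delta+1)^{m/h}$. If $m=1$, then $d\le1.5\,h\Delta^{1/h}$.*

**Proof:** We may assume $d\ge h$. Take $T$ of size $d$ as in the definition. Two distinct $h$-subsets of $T$ have distinct column sums, since the difference of their incidence vectors has length at most $2h$. Therefore

$$(d/h)^h\le\binom dh\le(2h\Delta+1)^m.$$

For one row, apply the same argument to the positive integers $|a_i|$, $i\in T$. The sums lie in $\{1,\dots,h\Delta\}$, so $d\le h(h\Delta)^{1/h}$. Finally, $h^{1/h}<1.5$. ■

### 3.3 Problems with bounded integer variables

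For bounded variables, these two propositions already control the tree, with no assumption on how it is built.

**Theorem 3** *Suppose that $u_i-l_i\le R$ for all $i\in I$ in (2), where $R$ is a positive integer. Every $s$-pruned tree has at most $2(nR+1)^{d+1}$ nodes. In particular, if the integer variables are binary and $s\ge2m\lceil\log_2(2m\Delta)\rceil$, the number of nodes is at most*

$$2(n+1)^{4m\lceil\log_2(2m\Delta)\rceil+1}.$$

**Proof:** The integer $\sum_{i\in I}(u_i^B-l_i^B)$ is positive at inner nodes and decreases along a path, so we may take $H=nR$ in (4). Each $w\in W$ has length at most $d$ and entries at most $R$. It is thus a sum of $d$ vectors, each of which is zero or of the form $ke_i$ with $1\le k\le R$. Hence $|W|\le(nR+1)^d$, and the first bound follows.

For the second, put $\lambda=\lceil\log_2(2m\Delta)\rceil$ and $h=m\lambda$. Then $2h\Delta+1\le\lambda2^\lambda+1\le4^\lambda$, and Proposition 2 gives $d\le4h$. ■

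## 4 Bounding the tree for the Mixed Integer Knapsack Problem

We return to (1), where ranges may be huge or infinite. Two estimates will replace the bound $R$ of Theorem 3: one on the depth, and one on the thresholds used by forks.

### 4.1 The LP solution at a node

Call an instance *preprocessed* if it is feasible, its optimal value is finite, and $a_ic_i>0$ for all $i\in N$. The first three steps of [13, Section 3.2] either achieve this or settle the instance. The remaining steps there are not needed.

An *LP tree* is a tree in which each inner node $B$ is treated as follows. Let $x^B$ be the $\succ$-largest point of $\{x\in B:ax\le b\}$. The branching variable $j$ has $x_j^B\notin\mathbb Z$, and the threshold is $\lfloor x_j^B\rfloor$. If the ratios $c_i/a_i$ are distinct, then $x^B$ is simply the unique LP optimum.

Some rule for ties is necessary. Consider

$$\max\{2x_1-2x_2:2x_1-2x_2\le1,\ x\in\{0,\dots,M\}^2\}.$$

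Its tuples are the positive multiples of $(1,1)$, and they cause no pruning or bound change in a box containing the origin. Suppose that the LP always returns the optimal vertex farthest from the origin. Following the lower child, we meet the points $(M,M-\frac12)$, $(M-\frac12,M-1)$, and so on. This path has $2M$ inner nodes, although $n=\Delta=2$.

For the rest of Section 4.1 and for Sections 4.2 and 4.3, we normalize the notation. Replace $x_i$ by $-x_i$ whenever $a_i<0$, carrying along the order $\succ$, the tuples and the tree. All $a_i$ and $c_i$ are now positive, while $l_i=-\infty$ and $p_i^B=+\infty$ become possible. Then relabel the variables, again carrying along $\succ$, so that

$$e_i/a_i\succ e_j/a_j\quad\text{whenever } i<j. \tag{6}$$

The conclusions of Propositions 5 and 6 are unaffected by this normalization.

**Proposition 4** *Let $B$ be an inner node of a $2$-pruned LP tree for a preprocessed instance.*

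*(a) If $i,i'\in I$ and $i<i'$, then $q_i^B<\Delta$ or $p_{i'}^B<\Delta$.*

*(b) If $B$ branches on $x_j$, then $ax^B=b$. Moreover, $x_i^B=u_i^B$ for all $i<j$, and $x_i^B=l_i^B$ for all $i>j$.*

**Proof:** By (6), the vector $a_ie_{i'}-a_{i'}e_i$ is a balanced tuple. It would dominate $B$ if both inequalities in (a) failed.

For (b), the fractional value $x_j^B$ lies strictly between its bounds in $B$. If $ax^B<b$, increasing it improves the objective. If $i<j$ and $x_i^B<u_i^B$, a small step along $e_i/a_i-e_j/a_j$ gives a $\succ$-larger LP solution. If $i>j$ and $x_i^B>l_i^B$, a step along $e_j/a_j-e_i/a_i$ does so. ■

### 4.2 The depth of the tree

**Proposition 5** *In a $2$-pruned LP tree for a preprocessed instance, every path has at most $n^2\Delta$ inner nodes. In particular, the tree is finite.*

**Proof:** Consider a finite path of inner nodes, and let $C$ be its last node. Let $i_0$ be the first index in $I$ with $q_{i_0}^C\ge\Delta$, or the last index in $I$ if there is none. Define

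$$\Phi(B)=\sum_{i\in I,\ i<i_0}q_i^B+\sum_{i\in I,\ i>i_0}p_i^B.$$

By the choice of $i_0$ and Proposition 4(a), each term of $\Phi(C)$ is at most $\Delta-1$. Along the path, $\Phi$ is a nondecreasing nonnegative integer. The path therefore splits into at most $(n-1)(\Delta-1)+1\le n\Delta$ segments on which $\Phi$ is constant. We show that each segment has at most $n$ nodes.

Let $B$ and $B'$ be consecutive nodes of a segment, with branching variables $j$ and $j'$. Suppose that $B'$ is the upper child of $B$. The lower bound of $x_j$ has increased, so $j\le i_0$. Consequently no variable $i<j$, integer or continuous, has had its upper bound changed. If $j'\ge j$, Proposition 4(b) gives

$$x_i^{B'}=x_i^B\ \ (i<j),\qquad x_j^{B'}>x_j^B,\qquad x_i^{B'}\ge l_i^B=x_i^B\ \ (i>j).$$

This contradicts $ax^{B'}=ax^B=b$. Thus a step to the upper child has $j'<j\le i_0$.

Suppose instead that $B'$ is the lower child. Then $j\ge i_0$, and no variable $i>j$ has had its lower bound changed. If $j'\le j$, the same reasoning gives $x^{B'}\le x^B$ with strict inequality in coordinate $j$, again a contradiction. Thus a step to the lower child has $j'>j\ge i_0$.

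Within a segment, a step of one kind can therefore only be followed by a step of the same kind. The branching indices are strictly monotone on the segment, so it has at most $n$ nodes. ■

### 4.3 The thresholds at forks

Additional bound changes can move the LP solution arbitrarily far. We show that the resulting node cannot then be a fork on the variable that moved.

**Proposition 6** *In a $2$-pruned LP tree for a preprocessed instance, let $B$ branch on $x_j$, and let $B'$ be a fork on $x_j$ in the subtree of $B$. Then*

$$|a_j|\,|x_j^B-x_j^{B'}|\le n\Delta^2.$$

**Proof:** By Proposition 4(b), and because continuous bounds do not change,

$$a_j(x_j^B-x_j^{B'})=\sum_{i\in I,\ i>j}a_i(l_i^{B'}-l_i^B)-\sum_{i\in I,\ i<j}a_i(u_i^B-u_i^{B'}). \tag{7}$$

Both sums are finite and nonnegative. The claim is immediate if $|x_j^B-x_j^{B'}|\le\Delta$.

If $x_j^B-x_j^{B'}>\Delta$, let $C$ be the lower child of $B'$. It is inner, and $q_j^C\ge x_j^B-x_j^{B'}>\Delta$. Proposition 4(a) gives $l_i^{B'}-l_i^B\le p_i^C<\Delta$ for all $i\in I$ with $i>j$. The first sum in (7) is then at most $n\Delta^2$.

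If $x_j^{B'}-x_j^B>\Delta$, let $C$ be the upper child. Now $p_j^C>\Delta$, so $u_i^B-u_i^{B'}\le q_i^C<\Delta$ for all $i\in I$ with $i<j$. The second sum in (7) is then at most $n\Delta^2$. ■

### 4.4 The size of the tree

We go back to the original variables and prove the main result.

**Theorem 7** *Consider a preprocessed instance of MIKP whose $n$ integer variables have integer coefficients with $|a_i|\le\Delta$, where $\Delta\ge2$. Let $S$ be the number of nodes of an $s$-pruned LP tree, where $s\ge2$.*

*(i) We have $S\le11\Delta^3(n+1)^{\Delta+4}$.*

*(ii) For every integer $h$ with $1\le h\le s/2$, we have $S\le11(n\Delta)^{1.5h\Delta^{1/h}+3}$.*

*(iii) Let $L=\lceil\log_2\Delta\rceil$ and $s\ge6L$. If exactly $k$ integer variables have a finite upper bound, then $S\le800n^5\Delta^7(k+1)^{3L}$. If $k=0$, then $S\le23n^3\Delta^3$.*

**Proof:** The tree is finite by Proposition 5. Take $W$ from Proposition 1. By (4),

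$$S\le2n^2\Delta|W|+1. \tag{8}$$

Each $w\in W$ has three properties.

1. Its length is at most $d$.
2. At most one entry is $\Delta$ or larger. Otherwise a vector $a_je_i-a_ie_j$ would contradict Proposition 1(b).
3. For every $j\in I$, we have $|a_j|w_j\le4n\Delta^2$. Indeed, by Proposition 6, the thresholds in Proposition 1(c) are floors of numbers in an interval of length $2n\Delta^2/|a_j|$. Hence $w_j\le2n\Delta^2/|a_j|+2$.

To specify a nonzero $w$, choose the position and the value of a largest entry. There are at most $4n^2\Delta^2$ choices. The other entries are smaller than $\Delta$, and at most $d-1$ of them are nonzero. They can be chosen in at most $(1+n(\Delta-1))^{d-1}\le(n\Delta)^{d-1}$ ways. Thus $|W|\le5(n\Delta)^{d+1}$. Now (ii) follows from (8) and Proposition 2.

For (i), let $n_v$ count the indices $i\in I$ with $|a_i|=v$. By Proposition 1(b), the support of $w$ contains at most one of them for each $v$. The number of choices for the other entries is therefore at most

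$$\prod_{v=1}^{\Delta}\bigl(1+n_v(\Delta-1)\bigr)\le\Bigl(1+\frac{n(\Delta-1)}{\Delta}\Bigr)^{\Delta}\le(n+1)^\Delta,$$

by the inequality of arithmetic and geometric means. Hence $|W|\le5n^2\Delta^2(n+1)^\Delta$, and (8) gives (i).

For (iii), Proposition 2 with $h=L$ gives $d\le3L$, so $2d\le s$. Properties 2 and 3 give

$$\sum_{i\in I}|a_i|w_i\le5n\Delta^2. \tag{9}$$

Let $U=\{i\in I:u_i=+\infty\}$, and let $w_U$ denote $w$ with its entries outside $U$ set to zero. We claim that, for $w\in W$, the number $aw_U$ determines $w_U$.

Suppose that $w,w'\in W$, and that $\delta=w_U-w'_U$ is nonzero with $a\delta=0$. Its length is at most $2d\le s$. After exchanging $w$ and $w'$ if necessary, $\delta$ is a tuple. Proposition 1(a) with $z=w$ gives a tip $C$ with $p^C\ge w\ge\delta^+$. The vector $\delta^-$ is supported on $U$, where $q^C$ is infinite. So $\delta$ dominates $C$, a contradiction.

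By the claim and (9), there are at most $10n\Delta^2+1\le11n\Delta^2$ possible vectors $w_U$. If $k=0$, this bounds $|W|$, and (8) gives $S\le23n^3\Delta^3$.

It remains to count the entries outside $U$. Since $w$ has length at most $s$, Proposition 1(b) shows that the integer vectors $0\le z\le w$ have distinct values $az$. By (9),

$$\prod_{i\in I}(w_i+1)\le6n\Delta^2.$$

For real $M\ge1$, let $f(M)$ count the finite sequences of integers at least two whose product is at most $M$, including the empty sequence. Then $f(M)\le M^2$. This is clear for $M<2$, and for $M\ge2$ induction on $\lfloor M\rfloor$ gives

$$f(M)=1+\sum_{2\le r\le M}f(M/r)\le1+(\pi^2/6-1)M^2\le M^2.$$

Outside $U$, there are at most $(k+1)^d$ choices for the support of $w$, and at most $36n^2\Delta^4$ choices for the entries on a given support. Consequently $|W|\le396n^3\Delta^6(k+1)^{3L}$, and (8) completes the proof. ■

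Two ideas in part (iii) are classical for solutions of integer programs, and are applied here to shattered vectors. One is that a test set leaves a single undominated point for each right-hand side [21]. The other is Gomory's product bound [14]; see [1] for recent versions.

The pruning in part (iii) needs no table of tuples, by the standard argument for short zero-sum sequences (compare [18]). Write a balanced tuple $\delta$ as a list of $\|\delta\|_1$ terms $\pm a_i$. Order the list by taking a positive term when the running sum is nonpositive, and a negative term otherwise. All running sums lie in $(-\Delta,\Delta]$. If $\|\delta\|_1>2\Delta$, a repeated sum splits $\delta$ into two nonzero, sign-compatible vectors in the kernel of $a$. One of them is a tuple, and it dominates every box that $\delta$ does.

Hence $B$ is dominated by a balanced tuple exactly when the $\succ$-smallest element of

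$$\{\delta\in\mathbb Z^I:a\delta=0,\ -\min(q_i^B,2\Delta)\le\delta_i\le\min(p_i^B,2\Delta)\ \ \forall i\in I\}$$

is nonzero. Dynamic programming over the partial sums finds this element with a number of arithmetic operations polynomial in $n$ and $\Delta$. Applying this test at every node makes the tree $s$-pruned for all $s$.

## 5 Lower bounds

Call a finite tree an *$s$-certificate* if every feasible solution that violates no tuple of length at most $s$ lies in a leaf whose LP value is at most the optimal value of the problem. Here all tuples count, balanced or not.

Suppose that an algorithm discards a feasible solution only when it violates such a tuple, or when its node is closed by the LP bound or by an integral LP solution. Every completed run of this algorithm is an $s$-certificate, whatever its branching rule, node order and primal heuristics.

### 5.1 Solutions that need separate leaves

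Our instances use a parity obstruction, as in Jeroslow's example [15]. We write it with half-integral right-hand sides. Doubling the rows makes these integral.

**Proposition 8** *In (2), let all variables be integer, with $l=0$ and $u\ge\mathbf1$. Let $A\ge0$ have no zero column, let $c\ge\mathbf1^{\mathsf T}A$, and let $b=g+\frac12\mathbf1$ with $g$ integral. Assume that the optimal value is less than $\mathbf1^{\mathsf T}g+\frac12$. If $F$ is a set of 0-1 solutions of $Ax=g$, none of which violates a tuple of length at most $s$, then every $s$-certificate has at least $|F|$ leaves.*

**Proof:** Suppose that a box contains distinct $x,y\in F$. We may assume $y_i>x_i$ for some $i$. Put $\tau=1/(2\|A_i\|_\infty)$. The point $x+\tau e_i$ lies in the box and satisfies the rows. Its value is at least $\mathbf1^{\mathsf T}g+\tau\|A_i\|_1\ge\mathbf1^{\mathsf T}g+\frac12$. So the LP value of this box exceeds the optimal value, and the elements of $F$ need distinct leaves. ■

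Call a set $\{\alpha_1,\dots,\alpha_r\}$ of positive integers *$s$-free* if $\sum_i\kappa_i\alpha_i\ne0$ for every nonzero $\kappa\in\mathbb Z^r$ with $\|\kappa\|_1\le s$. Put

$$V(r,s)=2^{\min(r,s)}\binom{r+s}{s},$$

which bounds the number of $\kappa\in\mathbb Z^r$ with $\|\kappa\|_1\le s$.

We use the theorem of Bose and Chowla [4] in the following form. For a prime $r$ and $h\ge1$, there are $r$ integers in $[0,r^h-1]$ such that distinct multisets of $h$ of them have distinct sums. (The case $h=1$ is trivial.)

**Proposition 9** *Let $s\ge2$ and $h=\lfloor s/2\rfloor$, and let $Q$ be a positive integer.*

*(a) The set $\{1,\dots,Q\}$ is $2$-free.*

*(b) It has an $s$-free subset of size at least $Q^{1/h}/8$.*

*(c) Every set of at least $V(r,s)$ positive integers has an $s$-free subset of size $r$.*

**Proof:** Part (a) is immediate. For (b), put $X=(Q/(s+1))^{1/h}$. Since $s+1\le4^h$, we have $X\ge Q^{1/h}/4$. If $X<2$, one element suffices. Otherwise Bertrand's postulate gives a prime $r\in(X/2,X]$. Take Bose–Chowla integers $\beta_1,\dots,\beta_r$, and put $\alpha_i=(s+1)\beta_i+1\le Q$.

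Suppose that $\sum_i\kappa_i\alpha_i=0$ and $\|\kappa\|_1\le s$. Reducing modulo $s+1$ gives $\sum_i\kappa_i=0$. Hence $\sum_i\kappa_i\beta_i=0$ and $\|\kappa^+\|_1=\|\kappa^-\|_1\le h$. Padding both sides to $h$ terms with copies of $\beta_1$ shows that $\kappa=0$.

For (c), choose the elements one at a time. Each relation with a nonzero coefficient on the new element excludes at most one value, and there are fewer than $V(r,s)$ such relations. ■

### 5.2 Binary variables

**Theorem 10** *Suppose that $\{1,\dots,(\Delta+1)^m-1\}$ has an $s$-free subset of size $r$, where $1\le r\le n$. There is a 0-1 instance with $m$ rows, at most $n$ variables and matrix entries in $\{0,\dots,\Delta\}$ for which every $s$-certificate has at least*

$$\frac{(n/r)^r}{(n\Delta+1)^m}$$

*leaves.*

**Proof:** Write the $r$ integers in base $\Delta+1$, and use their digits as columns. These columns are nonzero. They satisfy no nontrivial integer relation of $\ell_1$-norm at most $s$, since the integers would satisfy it too.

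For each column, create a class of $t=\lfloor n/r\rfloor$ binary variables having that column. Let $c_i=\mathbf1^{\mathsf T}A_i+\varepsilon_i$, where the $\varepsilon_i$ are distinct positive rationals with sum less than $\frac12$. Call a 0-1 vector *sorted* if, in each class, its ones occupy the positions with the largest $\varepsilon_i$.

There are $(t+1)^r\ge(n/r)^r$ sorted vectors, and $Ax$ takes at most $(n\Delta+1)^m$ values on them. Choose a most frequent value $g$. Let $F$ consist of the sorted vectors with $Ax=g$, and set $b=g+\frac12\mathbf1$. Every feasible solution has $Ax\le g$, so the optimal value is less than $\mathbf1^{\mathsf T}g+\frac12$.

Suppose that $x\in F$ violates a tuple $\delta$ of length at most $s$. Then $\delta$ has entries in $\{0,\pm1\}$. Since $A\delta\ge0$ is integral, $c\delta\le0$ and $|\varepsilon\delta|<\frac12$, we have $A\delta=0$. The sums of $\delta$ over the classes form a relation of $\ell_1$-norm at most $s$, so they all vanish.

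Thus $x-\delta$ is a different 0-1 vector with the same number of ones in each class. As $x$ is sorted, $c(x-\delta)<cx$, contrary to $c\delta\le0$. Proposition 8 now applies. ■

For $m=1$, these instances are preprocessed in the sense of Section 4.1. Their objective coefficients are distinct, so the aggregation step of [13] does not merge any variables. Theorem 10 and Proposition 9 have the following consequences.

- **Pairs.** For $n\ge\Delta$, take $r=\Delta$. This gives $(n/\Delta)^\Delta/(n\Delta+1)$ leaves. For fixed $\Delta$, the worst-case exponent of $n$ therefore lies between $\Delta-1$ and $\Delta+4$.
- **Fixed length.** For fixed $s$, the exponent for MIKP is $\Theta(\Delta^{1/\lfloor s/2\rfloor})$ as $\Delta$ grows. For mixed 0-1 programs with fixed $m$ and $s$, Theorem 3 is matched in the same way, with exponent $\Theta(\Delta^{m/\lfloor s/2\rfloor})$.
- **Logarithmic length.** We have $V(r,s)\le(6(1+s/r))^r$. For $s=6\lceil\log_2\Delta\rceil$ and large $\Delta$, this is at most $\Delta$ when $r=\lfloor\gamma\log_2\Delta\rfloor$, with $\gamma>0$ a small absolute constant. The exponent in Theorem 7(iii) thus has the right order.

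Reduced-cost fixing changes these lower bounds by a factor of at most $n+1$. Each fixing discards one box whose LP value is at most the optimal value, and a node performs at most $n$ fixings.

### 5.3 Variables without upper bounds

The next theorem shows that the polynomial bound in Theorem 7(iii) requires tuples of logarithmic length.

**Theorem 11** *Let $s=s(\Delta)\ge2$ satisfy $s=o(\log\Delta)$, and fix $K>2$. For all large $\Delta$ there is a preprocessed knapsack instance with $n=\lceil K\log_2\Delta\rceil$ integer variables, no upper bounds and coefficients in $\{1,\dots,\Delta\}$, for which every $s$-certificate has at least $\Delta^{K-2}$ leaves.*

**Proof:** Since $s=o(n)$, we have $V(n,3s)=2^{o(n)}\le\Delta/2$ for large $\Delta$. Proposition 9(c) gives a $3s$-free set of integers $a_1,\dots,a_n$ in $(\Delta/2,\Delta]$. Let $g$ be a most frequent value of $ax$ on $\{0,1\}^n$, and let $F$ be the set of 0-1 vectors attaining it. For large $\Delta$,

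$$|F|\ge2^n/(n\Delta+1)\ge\Delta^{K-2}.$$

Consider $\max\{ax:ax\le g+\frac12,\ x\in\mathbb Z_+^n\}$, whose optimal value is $g$. All its tuples are balanced, because $c=a$. If $x\in F$ violates a tuple $\delta$ of length at most $s$, then $\delta^+\le x$, so $\|\delta^+\|_1\le s$. From $a\delta^-=a\delta^+\le s\Delta$ we get $\|\delta^-\|_1\le2s$. This contradicts $3s$-freeness, and Proposition 8 gives the result. ■

### 5.4 Two rows

Finiteness itself is lost when a second row is added, even if tuples may have any length.

**Proposition 12** *The problem*

$$\max\{x_1-x_2:\ 2x_1-2x_2\le1,\ x_3-2x_1\le0,\ x\in\mathbb Z_+^3\}$$

*has optimal value zero, and it has no $s$-certificate for any $s$.*

**Proof:** The first row forces $x_1\le x_2$ at integer points, and the origin is feasible, so the optimal value is zero. A tuple satisfies $\delta_1\ge\delta_2$, $\delta_3\ge2\delta_1$ and $c\delta\le0$. Hence $\delta_1=\delta_2$ and $c\delta=0$, so the first nonzero entry of $\delta$ is positive. Whether $\delta_1>0$ or $\delta_1=0$, it follows that $\delta_3\ge1$.

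The feasible points $(t,t,0)$, $t\in\mathbb Z_+$, therefore violate no tuple. In an $s$-certificate, two of them would share a leaf with LP value at most zero. If $t$ is the smaller of their parameters, that leaf contains $(t+\frac12,t,0)$, which is LP feasible with value $\frac12$. This is a contradiction. ■

## 6 Final remarks

The bounds of Theorem 7 do not involve the objective. This suits the separation algorithm of [13], which optimizes many different functions over the same knapsack set: a single bound covers all these calls, however long the objective coefficients become. The theorem also suggests leaving out upper bounds that are implied by the row, since they weaken (3) and increase $k$. Our results are worst-case statements. For tableau rows, where scaling can make $\Delta$ enormous, they do not explain observed running times.

Two questions remain open. First, we have not analyzed changes to the bounds of continuous variables, such as those of [13, Proposition 10]. Second, we do not know whether tuples of unrestricted length give LP trees of size polynomial in $n$ and $\Delta$ when many integer variables are bounded. Since $V(r,s)\le(2s+2)^r$, Theorem 10 shows that such a bound would require tuples of length $\Delta^{\Omega(1)}$.
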